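# A Polynomial-Time Hamiltonian-Based Algorithm for Singular Linear-Quadratic Control of a Fixed Switched System with Uniform Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns linear plants whose input switches among finitely many values, with a convex quadratic output cost and a running cost for each mode. Their optimal relaxed controls can contain singular arcs and infinitely many switchings. We assume that the output has a uniform relative degree, which covers all nontrivial two-mode problems and all problems with a positive-definite state weight. For every fixed system of this kind with rational data, we give a Hamiltonian-based algorithm that computes a relaxed control within $2^{-k}$ of the optimal cost. For initial states in a fixed ball, its running time is polynomial in $k$ and in the bit length of the initial state. No assumption is made on the optimal control. The analysis rests on a structure theorem: the optimal control is analytic off a closed countable set, and polynomially many polynomial pieces describe the optimal state to $k$ bits.

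## 1. Introduction

Let a plant on the horizon $[0,1]$ obey
$$\dot x=Ax+Bu,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
where $u(t)$ is selected from a finite set of modes $U=\{u_1,\dots,u_q\}\subset\mathbb R^m$. Mode $u_j$ costs $c(u_j)=c_j$ per unit time, and the objective is to minimize
$$J=\int_0^1\Big(\tfrac12|Cx(t)|^2+c(u(t))\Big)dt. \tag{2}$$
Constant drifts and polynomial or sinusoidal references can be represented by additional states. We call $(A,B,C,U,c)$ the *system*, and suppose throughout that it has a uniform relative degree.

**Assumption 1.1.** There is an integer $r\ge1$ such that $CA^jB=0$ for $0\le j<r-1$, and $E:=CA^{r-1}B$ has rank $m$.

One can always reparametrize the input so that $B$ is injective and $m$ is the dimension of the affine hull of the vectors $Bu_j$. The assumption then holds for every two-mode system whose output depends on the control. It also holds, with $r=1$, for any number of modes when $C^\top C$ is positive definite.

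Our starting point is the algorithm of Hale, Wardi, Jaleel and Egerstedt [1], extended in [2] and rooted in [3]. It moves a relaxed control towards a pointwise minimizer of the Hamiltonian. The cost curves reported in [1] are L-shaped: a rapid initial descent is followed by a long flat tail. For convex problems, the general guarantee for such conditional-gradient methods is an error inversely proportional to the iteration count [4], which allows exponentially many iterations for $k$ bits. We ask whether Hamiltonian minimization can deliver high accuracy efficiently.

The obstacle is that the minimizer of the Hamiltonian need not be unique. On a singular arc it is non-unique over a whole interval. For $r\ge2$ such an arc may be reached through infinitely many switchings [5, 6]. With three modes, the optimal synthesis can be chaotic [7]. All of these phenomena occur under Assumption 1.1. For a fixed system satisfying that assumption, and for $x_0$ in a fixed ball, we prove the following.

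- **Structure (Theorem 3.1).** The optimal relaxed control is analytic outside a closed countable set. The optimal state is within $O(2^{-k})$ of a piecewise polynomial of degree $O(k)$ with polynomially many pieces.
- **Polynomial time (Theorem 4.2).** If the data are rational, a $2^{-k}$-optimal relaxed control can be computed in time polynomial in $k$ and in the bit length of $x_0$. The count includes integration, mesh generation and finite-precision arithmetic.

Existing guarantees are of a different kind. Fast rates for conditional-gradient methods use growth conditions that exclude singular arcs [4, 8]. Shooting and switch-point methods treat singular arcs accurately once a finite sequence of arcs has been specified [9, 10]. Error estimates of algebraic order are available for discretizations of bang-singular-bang solutions [11], and chattering can be removed by a total-variation penalty [12]. Recent solvers combine smoothed Hamiltonians with adaptive time steps [13]. The closest structural result is that time-optimal controls of generic single-input systems have at worst finitely iterated accumulations of switchings [14]. We know of no earlier bound polynomial in $\log(1/\text{error})$ that covers singular arcs and chattering with an arbitrary number of modes.

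Several techniques are borrowed. Working with primitives of the control goes back to Goh [15]. Section 3 uses a zero-dynamics normal form [16] and Widman's hole-filling argument [17]. Section 4 glues local approximations by a partition of unity [18], and alternates refinement with coarsening as in adaptive wavelet methods [19]. The new steps are Lemma 3.2, which limits repeated switching, and Lemma 4.3, which shows that a mesh computed from the current iterate always suffices to reduce its error.

Two restrictions should be stressed. The dynamics are linear and the output cost is quadratic. The constants and the degrees of all polynomial bounds depend on the system, so we make no claim for the case where the system is part of the input.

Section 2 collects known facts, and Section 3 proves the structure theorem. Section 4 presents and analyzes the algorithm. Section 5 gives examples, and Section 6 concludes.

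**Notation.** We fix $R$ and assume $|x_0|\le R$. Constants implied by $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on the system and $R$. The $L^2$ norm is $\|\cdot\|$. The operator $(Vf)(t)=\int_0^tf$ has adjoint $(V^*f)(t)=\int_t^1f$. A *spline* is a piecewise polynomial, not necessarily continuous, on a partition of $[0,1]$ into dyadic intervals.

## 2. Review of Established Results

### 2.1 Relaxed Control

A relaxed control assigns a probability vector $\mu(t)$ to the modes at each time [20]. The state depends only on the mean $u=\sum_j\mu_ju_j$. The cheapest weights with a given mean cost
$$\ell(u)=\min\Big\{\sum_j\mu_jc_j:\ \sum_j\mu_ju_j=u,\ \sum_j\mu_j=1,\ \mu\ge0\Big\}.$$
The relaxed problem is therefore (1)–(2) with $u(t)\in\operatorname{conv}(U)$ and $\ell$ in place of $c$. Its minimum $J^\star$ equals the infimum of the original problem.

The costate solves $\dot p=-A^\top p-C^\top Cx$ with $p(1)=0$, and the *switching function* is $\varphi=-B^\top p$. Define
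$$\sigma(\varphi)=\max_j(\varphi\cdot u_j-c_j),$$
and let $\mathcal A(\varphi)$ be the set of maximizing, or *active*, indices. Up to terms independent of the control, $-\sigma(\varphi)$ is the minimum of the Hamiltonian. Its pointwise minimizers form the polytope
$$\partial\sigma(\varphi)=\operatorname{conv}\{u_j:j\in\mathcal A(\varphi)\}.$$
The Maximum Principle states that an optimal control satisfies $u(t)\in\partial\sigma(\varphi(t))$ almost everywhere.

We call the finitely many polytopes $\partial\sigma(\varphi)$ *faces*. They cover $\operatorname{conv}(U)$, the function $\ell$ is affine on each, and the relative boundary of a face is a union of faces.

Put $v=V^ru$ and $y_0(t)=Ce^{At}x_0$. Assumption 1.1 and integration by parts give
$$Cx=y_0+\mathcal Gv,\qquad(\mathcal Gv)(t)=Ev(t)+\int_0^tCA^re^{A(t-s)}Bv(s)\,ds.$$
Multiplying $\mathcal G$ by a left inverse of $E$ gives the identity plus a Volterra operator, which is invertible. After scaling $J$, we may thus assume
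$$\lambda\|v\|^2\le\|\mathcal Gv\|^2\le\|v\|^2$$
for some $\lambda\in(0,1)$. In particular the optimal mean control $u^\star$ is unique. We write $x^\star$ for its state and $v^\star=V^ru^\star$.

For $g\in L^2$, let $u^+$ minimize $\int\ell(u)\,dt+\frac12\|V^ru-g\|^2$ over controls in $\operatorname{conv}(U)$, and put $v^+=V^ru^+$. The proximal map $g\mapsto v^+$ is nonexpansive. With the choice
$$g=v-\mathcal G^*(y_0+\mathcal Gv), \tag{3}$$
the map $v\mapsto v^+$ fixes $v^\star$. Hence, for every $v\in L^2$,
$$\|v^+-v^\star\|\le(1-\lambda)\|v-v^\star\|. \tag{4}$$

For any $g$, the optimality condition for $u^+$ is
$$u^+(t)\in\partial\sigma(\varphi^+(t)),\qquad\varphi^+=V^{*r}(g-v^+).$$
It shows that $v^+$ minimizes the $1$-strongly convex functional
$$\Phi(w)=\tfrac12\|w\|^2+\int_0^1\sigma\big(V^{*r}(g-w)\big)\,dt,\qquad w\in L^2. \tag{5}$$

### 2.2 Inequalities and Computational Tools

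We use the following standard facts. Here $h$ is the length of an interval, and norms on it are either all $L^2$ or all $L^\infty$.

1. *Hoffman's bound* [21]. The distance from $u$ to a fixed nonempty polyhedron $\{f_i\le0\}$, with affine $f_i$, is comparable to $\max_if_i(u)_+$.
2. *Markov's inequality* [22]. A polynomial of degree at most $D$ satisfies $\|f'\|\lesssim D^2h^{-1}\|f\|$.
3. *Interpolation of derivatives* [22]. For $0\le j<s$,
$$\|f^{(j)}\|\lesssim\|f\|^{1-j/s}\|f^{(s)}\|^{j/s}+h^{-j}\|f\|.$$
4. The complex roots of a rational polynomial can be approximated to $k$ bits in time polynomial in $k$ and the size of the polynomial [23].
5. A convex function on $\mathbb R^N$, given by an approximate evaluation oracle, can be minimized to within $2^{-k}$ over a rational ball in oracle-polynomial time [24, §4.3].

## 3. Structure of the Optimal Relaxed Control

**Theorem 3.1.** *Under Assumption 1.1 there is an integer $a$, depending only on the system, such that the following hold for $|x_0|\le R$.*

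*(i) Outside a closed countable set $\Omega\subset[0,1]$, the control $u^\star$ agrees almost everywhere with a real-analytic function. Removing the isolated points of $\Omega$, and repeating, exhausts $\Omega$ in at most $a$ steps.*

*(ii) For every $k\ge1$, each of $x^\star$ and $v^\star$ is uniformly within $O(2^{-k})$ of a spline of degree $O(k)$ with $O(k^a)$ pieces, all of length at least $2^{-k}$.*

The proof requires a normal form, a classification of time intervals, and a lemma. In this section $\varphi$ is the optimal switching function.

*Normal form.* The function $\varphi$ is bounded and Lipschitz, uniformly in $x_0$. Every $\varphi_0\in\mathbb R^m$ has a neighborhood on which $\mathcal A(\cdot)\subset\mathcal A(\varphi_0)$. By compactness there is $h_0\in(0,1]$ with the following property. If $S$ is the set of all modes active somewhere in an interval of length at most $h_0$, then $S\subset\mathcal A(\varphi_S)$ for some vector $\varphi_S$. Fix one $\varphi_S$ for each such $S$.

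Choose $j_0\in S$. Let the rows of $P$ be an orthonormal basis of $\operatorname{span}\{u_j-u_{j_0}:j\in S\}$, and put
$$\psi=P(\varphi-\varphi_S),\qquad w=P(u^\star-u_{j_0}),\qquad U_S=\operatorname{conv}\{P(u_j-u_{j_0}):j\in S\}.$$
On the interval, $w(t)$ maximizes $\psi(t)\cdot w$ over $U_S$. If $|S|=1$ we regard $\psi$ as zero.

The vector $\xi=(x^\star,p,1)$ satisfies a linear system
$$\dot\xi=A_S\xi+B_Sw,\qquad\psi=C_S\xi.$$
Its transfer function has leading term $(-1)^{r-1}PE^\top EP^\top s^{-2r}$. Thus $C_SA_S^jB_S=0$ for $j<2r-1$, and
$$C_SA_S^{2r-1}B_S=(-1)^{r-1}M^{-1}$$
with $M$ positive definite. The block matrix $(C_SA_S^{i+j}B_S)_{0\le i,j<2r}$ is therefore invertible, and there is a unique decomposition
$$\xi=\sum_{j=0}^{2r-1}A_S^{2r-1-j}B_S\,\omega_j+z,\qquad z\in\mathcal V:=\bigcap_{j<2r}\ker C_SA_S^j.$$
For $z\in\mathcal V$ define $\Gamma z=(-1)^rMC_SA_S^{2r}z$ and $Zz=A_Sz+B_S\Gamma z$. Then $Zz\in\mathcal V$. Substituting the decomposition into the differential equation gives
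$$\begin{aligned}&\omega_0=(-1)^{r-1}M\psi,\qquad\dot\omega_j=\omega_{j+1}+Q_j\psi\quad(0\le j<2r),\\&\omega_{2r}:=w-\Gamma z,\qquad\dot z=Zz+Q\psi,\end{aligned} \tag{6}$$
with constant matrices $Q_j$ and $Q$. In particular,
$$w-\Gamma z=(-1)^{r-1}M\psi^{(2r)}-\sum_{j=0}^{2r-1}Q_j\psi^{(2r-1-j)}. \tag{7}$$

The vector $\Gamma z$ is the singular control, which may lie outside $U_S$. Write $U_S=\{w:n_i\cdot w\le b_i\}$, and let
$$\gamma_i=n_i\cdot\Gamma z-b_i$$
be its violation of the $i$th constraint. The last coordinate of $\xi$ vanishes on the range of every $A_S^jB_S$, so $\gamma_i$ can be regarded as a linear function of $z$. Put $\gamma_{i,j}=\gamma_i(Z^jz)$. Then
$$\dot\gamma_{i,j}=\gamma_{i,j+1}+O(|\psi|).$$

*Types, rounds and blocks.* The *test functions* of $S$ are the continuous functions of time
$$n_i\cdot\omega_j\quad(1\le j<2r),\qquad\gamma_{i,j}\quad(0\le j<\dim\mathcal V).$$
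An open interval $I$ of length at most $h_0$ has *type* $(S,T)$ if $S$ consists of the modes active somewhere in $I$, and $T$ consists of the test functions of $S$ that vanish somewhere in $I$. Test functions outside $T$ have constant sign on $I$.

A *round* is an open subinterval of $I$ with the same type. Any other subinterval has *lower type*, meaning that $(|S|,|T|)$ is lexicographically smaller. Descending chains of types have bounded length. A *block* is a subinterval containing $\nu=r2^{q^2}$ disjoint rounds.

In a round, join two modes if they are simultaneously active at some time. This graph on $S$ is connected, since the sets of times at which the individual modes are active are relatively closed, nonempty, and cover the round. An edge $ij$ gives a zero of $\psi\cdot P(u_i-u_j)$.

In a block, some graph occurs in $r$ disjoint rounds. Hence there is a basis of linear functionals of $\psi$, each having $r$ distinct zeros. Rolle's theorem and the Cauchy–Schwarz inequality give, for every block $Y$,
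$$\sup_Y|\psi^{(j)}|\lesssim|Y|^{r-j-1/2}\mathcal E(Y)\quad(j<r),\qquad\mathcal E(Y):=\|\psi^{(r)}\|_{L^2(Y)}. \tag{8}$$

**Lemma 3.2.** *If $h_0$ is sufficiently small, there is $\vartheta<1$ with the following property. Let $W\subset I$ be an interval. Obtain $W_1$ by removing a block from each end of $W$, and obtain $W_2$ from $W_1$ in the same way. Then*
$$|W_2|\le\vartheta|W|\qquad\text{or}\qquad\mathcal E(W_2)\le\vartheta\,\mathcal E(W).$$

*Proof.* Write $h=|W|$, $\mathcal E=\mathcal E(W)$ and $\alpha=h^{r-1/2}\mathcal E$. Let $\varepsilon\le1/4$ be a small constant. If one of the two outer blocks is longer than $\varepsilon h$, the first alternative holds. Suppose that neither is. By (8),
$$|\psi|\lesssim\alpha\ \text{ on }W,\qquad|\psi|\lesssim\sqrt\varepsilon\,\alpha\ \text{ at both endpoints of }W_1. \tag{9}$$
We first show that the singular control is nearly admissible:
$$\operatorname{dist}(\Gamma z,U_S)\lesssim(\sqrt\varepsilon+h)h^{-2r}\alpha\quad\text{on }W_1. \tag{10}$$

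Consider a chain $f_0,\dots,f_s$, with $s\ge1$, satisfying $\dot f_j=f_{j+1}+O(|\psi|)$ for $j<s$. Suppose that $f_0,\dots,f_{s-1}\in T$ and that $f_s$ has constant sign. Then $f_{s-1}$ is within $O(h\alpha)$ of a monotone function and has a zero in each outer block. It is therefore $O(h\alpha)$ on $W_1$. Each earlier member has a zero in $W_1$, so successive integrations give
$$|f_0|\lesssim h\alpha\quad\text{on }W_1. \tag{11}$$

By Hoffman's bound, (10) reduces to an upper bound on each $\gamma_i$. There is nothing to prove if $\gamma_i<0$ on $I$. Two cases remain.

*Case 1: $\gamma_i\in T$.* If some test function $\gamma_{i,j}$ is outside $T$, apply (11) to the chain ending at the first such function. Otherwise they all vanish somewhere in $W_1$. Let $\Lambda$ be the largest of their suprema in absolute value on $W_1$. The Cayley–Hamilton theorem gives $\Lambda\lesssim h\Lambda+h\alpha$. For small $h_0$, both possibilities yield $|\gamma_i|\lesssim h\alpha$ on $W_1$.

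*Case 2: $\gamma_i>0$ on $I$.* Put $f_j=n_i\cdot\omega_j$. Since $w\in U_S$, we have $f_{2r}\le-\gamma_i<0$. Thus either $f_1$ has constant sign, or (11) applies to a chain starting at $f_1$. In both cases $f_0$ is within $O(h\alpha)$ of a monotone function on $W_1$. Its endpoint values are bounded by (9), so
$$|f_0|\lesssim(\sqrt\varepsilon+h)\alpha\quad\text{on }W_1.$$
Let $\kappa\ge0$ be a fixed smooth bump, rescaled to $W_1$, with integral one. Since $|W_1|\ge h/2$, integration by parts in (7) gives
$$\int\kappa\gamma_i\le-\int\kappa f_{2r}\lesssim(\sqrt\varepsilon+h)h^{-2r}\alpha.$$
By (6), $\gamma_i$ is within $O(h\alpha)$ of $\bar\gamma(t)=\gamma_i(e^{Z(t-t_0)}z(t_0))$, where $t_0\in W_1$. Moreover,
$$\sup_{W_1}|\bar\gamma|\lesssim\int\kappa|\bar\gamma|.$$
Indeed, after rescaling to a unit interval, $\bar\gamma$ solves a monic linear differential equation of fixed order with bounded constant coefficients. The inequality follows from analyticity and from compactness of the set of coefficients and unit initial vectors. Since $\gamma_i>0$, these estimates prove (10).

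Now choose a smooth cutoff $0\le\chi\le1$ that equals one on $W_2$ and vanishes outside $W_1$. On each inner block $Y$ let it satisfy $|\chi^{(j)}|\lesssim|Y|^{-j}$. By (8),
$$\|(\chi\psi)^{(r)}\|_{L^2(Y)}\lesssim\mathcal E(Y).$$
The Maximum Principle gives
$$\psi\cdot(w-\Gamma z)\ge-|\psi|\operatorname{dist}(\Gamma z,U_S).$$
Multiply by $\chi$, insert (7), and integrate by parts. In each lower-order term leave at most $r$ derivatives on $\chi\psi$ and at most $r-1$ on $\psi$. By (8) such a term is $O(h\mathcal E^2)$. Using (9) and (10), we obtain
$$\int(\chi\psi)^{(r)}\cdot M\psi^{(r)}\lesssim(\sqrt\varepsilon+h)\mathcal E^2.$$
Separating $W_2$ from the inner blocks gives, for a constant $K_0$,
$$\mathcal E(W_2)^2\le K_0\big(\mathcal E^2-\mathcal E(W_2)^2\big)+K_0(\sqrt\varepsilon+h)\mathcal E^2.$$
Choose $\varepsilon$ and $h_0$ so that $K_0(\sqrt\varepsilon+h_0)\le1/2$. Then
$$\mathcal E(W_2)^2\le\frac{K_0+1/2}{K_0+1}\,\mathcal E^2,$$
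which is the second alternative. $\square$

*Proof of Theorem 3.1.* Both parts use induction on the type of $I$. If $|S|=1$, the control is constant. More generally, wherever $\psi\equiv0$, (6) gives $w=\Gamma z$ and $\dot z=Zz$, so the control is analytic.

(i) Let $\Omega$ consist of $0$, $1$, and the times having no neighborhood on which $u^\star$ agrees almost everywhere with an analytic function. Let $X\subset I$ be the relatively closed set of times at which all modes in $S$ are active and all functions in $T$ vanish. Every interval in $I$ around a point of $X$ is a round. Every other point of $I$ has a neighborhood of lower type.

Let $t_1<t_2$ be accumulation points of $X$ in $I$. For small $\eta>0$, each interval $(t_i-\eta,t_i+\eta)$ splits into two blocks. Apply Lemma 3.2 to $W=(t_1-\eta,t_2+\eta)$ and let $\eta\to0$. The first alternative eventually fails, so
$$\mathcal E((t_1,t_2))\le\vartheta\,\mathcal E((t_1,t_2)).$$
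By (8), $\psi\equiv0$ on $(t_1,t_2)$. Hence at most two accumulation points of $X$ in $I$ belong to $\Omega$.

Suppose that $j$ removals of isolated points clear every interval of lower type. What then remains in $I$ lies in $X$, and two further removals clear it. This proves the bound on the number of steps. Each step removes a countable set, so $\Omega$ is countable.

(ii) Put $\delta=2^{-2rk}$. Call an interval *final* if its length is at most $\delta$, or if it lies in an interval of some type $(S,T)$ and the corresponding $\psi$ satisfies $|\psi|\le\delta$ on it. We claim that $I$ splits, up to endpoints, into $O(k)$ intervals that are final or of lower type.

To remove a round from the left of $(t_1,t_2)\subset I$, let $t'$ be the supremum of the $t\in[t_1,t_2]$ for which $(t_1,t)$ is not a round. Being a round is witnessed by finitely many interior points, so $(t_1,t')$ is empty or of lower type. If $t'+\delta\ge t_2$, the remainder is final and we stop. Otherwise $(t_1,t'+\delta)$ is a round made of at most two permitted intervals. Removal from the right is symmetric.

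Each time $2\nu$ rounds have been removed from both ends, Lemma 3.2 reduces the product $|W|\mathcal E(W)$ of the remaining interval by a factor $\vartheta$. This product is initially bounded. After $O(k)$ repetitions, either the interval is exhausted, or $|W|\le\delta$, or $\mathcal E(W)$ is at most a prescribed small multiple of $\delta$. In the last case, either $\nu$ further removals exhaust $W$, or $W$ is a block and is final by (8). This proves the claim. By induction, $[0,1]$ splits into $O(k^{a'})$ final intervals for some $a'$.

On a final interval shorter than $2^{-k}$, the state is within $O(2^{-k})$ of a constant. On the others, $|\psi|\le\delta$ and $|\psi^{(2r)}|\lesssim1$. Interpolation gives $|\psi^{(j)}|\lesssim2^{-k}$ for $j<2r$. By (6), $\xi$ is then within $O(2^{-k})$ of $e^{Z(t-t_0)}z(t_0)$, and hence of a Taylor polynomial of degree $O(k)$.

Use constants on the dyadic intervals of length $2^{-k}$ that contain a breakpoint. Each remaining interval is a union of $O(k)$ dyadic intervals. This proves the assertion for $x^\star$. The assertion for $v^\star$ follows from $BVu^\star=x^\star-x_0-AVx^\star$, since $B$ is injective. $\square$

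## 4. Hamiltonian-based Algorithm

Theorem 3.1 shows that a short description of the solution exists, but does not locate its breakpoints. The algorithm finds adequate ones. In this section the system and $x_0$ are rational.

An iterate is a spline $v$ approximating $v^\star$. On each of its pieces we call $\bar u=v^{(r)}$ the *implied control*. It need not be admissible. Fix a finite family $\mathcal F$ of rational affine functions that contains an inequality description of $\operatorname{conv}(U)$ and of every face. Let $K$ be the working precision, and let $b$ be a constant specified below.

**Algorithm 4.1.** *Given a spline $v$, compute $v_{\rm next}$ as follows.*

*Step 1.* Compute a spline $g$, on the partition of $v$, within $2^{-K}$ of (3) in $L^2$. Let $D\ge2$ bound the degrees of $v$ and $g$. Let $\tau$ be the smaller of $2^{-K}$ and the length of the shortest piece of $v$.

*Step 2.* Mark the endpoints of all pieces. For each piece and each $f\in\mathcal F$ with $f(\bar u)\not\equiv0$, mark the real parts of the complex roots of $f(\bar u)$, computed to within $\tau$.

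*Step 3.* Starting from $[0,1]$, bisect every interval $I$ with $|I|>\tau$ whose distance from a mark is less than $10D|I|$. Call the resulting intervals *cells*. Split each cell into $L$ equal parts, where $L$ is the least power of two with $L\ge D^b$. Let $\Sigma$ be the space of splines of degree at most $D+2r+1$ on these parts.

*Step 4.* Compute $v_{\rm next}\in\Sigma$ with $\Phi(v_{\rm next})\le\min_\Sigma\Phi+\tau$, where $\Phi$ is given by (5).

Two remarks relate these steps to [1].

1. Step 1 is a forward integration of the state followed by a backward integration of the costate. If $v=V^ru$ and (3) is exact, then $V^{*r}(g-v)$ is the switching function of $u$.
2. In Step 4 the modes enter only through pointwise minimization of the Hamiltonian for trial switching functions. This convex minimization replaces the scalar step-size search.

The full procedure starts from $v=0$ and repeats Algorithm 4.1. After every fixed number of iterations it coarsens the spline, and at the end it extracts a relaxed control. These two operations are specified in the proof of the next theorem.

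**Theorem 4.2.** *Fix a rational system satisfying Assumption 1.1, and fix $R$. Given $k\ge1$ and a rational $x_0$ with $|x_0|\le R$, the procedure computes a relaxed control $\mu$ with*
$$J(\mu)\le J^\star+2^{-k}.$$
*The weights $\mu_j$ are piecewise polynomials with rational coefficients and breakpoints. The number of bit operations is polynomial in $k$ and the bit length of $x_0$.*

The main point is that $\Sigma$ is rich enough, even though the functional $\Phi$ is nonsmooth and $v$ is arbitrary.

**Lemma 4.3.** *Suppose that $\|v\|\lesssim1$. For every $\varepsilon\in(0,1)$ there is a choice of $b$, independent of $v$, $D$ and $K$, such that*
$$\min_\Sigma\Phi-\Phi(v^+)\le\varepsilon\|v-v^+\|^2+O(\tau).$$

*Proof.* It suffices to obtain $O(\varepsilon)$ in place of $\varepsilon$. Put
$$\varphi^0=V^{*r}(g-v),\qquad\zeta=\varphi^+-\varphi^0.$$
Then $\varphi^+$ is bounded and $(-1)^r\zeta^{(r)}=v-v^+$. In the variable $\varphi=V^{*r}(g-w)$, the functional is, up to a constant,
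$$\Phi=\tfrac12\|(\varphi-\varphi^0)^{(r)}\|^2-(-1)^r\langle v,(\varphi-\varphi^0)^{(r)}\rangle+\int_0^1\sigma(\varphi)\,dt. \tag{12}$$
Here $\varphi$ ranges over the functions in $H^r$ whose derivatives of order less than $r$ vanish at $1$. We construct local approximations of $\varphi^+$ and glue them together.

*(a) The mesh.* Adjacent cells differ in length by a factor of at most two. Otherwise, the bisection of the parent of the smaller cell would force that of the larger cell. Every breakpoint of $v$ is a node of the mesh.

A *patch* $Y$ is the union of the cells adjacent to a node. Write $h=|Y|$. The Hermite hat functions of degree $2r+1$ form a $C^r$ partition of unity $\{\chi_Y\}$, with $0\le\chi_Y\le1$ and $|\chi_Y^{(j)}|\lesssim h^{-j}$. For an interior node,
$$\chi_Y(t)\gtrsim\big(\operatorname{dist}(t,\partial Y)/h\big)^{r+1}\quad\text{on }Y. \tag{13}$$

Call a patch *regular* if it contains a cell $I$ longer than $\tau$. Such a patch lies inside one piece of $v$ and has length at most $3|I|$. Its distance from each relevant root is at least $7D|I|$. Since $(1+3/(7D))^D<2$, each $f(\bar u)$ with $f\in\mathcal F$ either vanishes identically on $Y$, or keeps its sign and varies by a factor of at most two. By Hoffman's bound, every face $F$ satisfies
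$$\sup_Y\operatorname{dist}(\bar u,F)\lesssim\inf_Y\operatorname{dist}(\bar u,F). \tag{14}$$

In parts (b)–(e), fix a regular patch and write $\chi=\chi_Y$. Define
$$[f]_j=h^{j-r}\|f^{(j)}\|_{L^2(Y)},\qquad\mathcal E=[\zeta]_r,\qquad\alpha=h^{r-1/2}\mathcal E,\qquad\beta=h^{-r-1/2}\mathcal E.$$
Thus $h\alpha\beta=\mathcal E^2$ and $\alpha\lesssim1$. If $\mathcal E=0$, then $\varphi^+$ is a polynomial on $Y$ and we take $\varphi_Y=\varphi^+$. Assume that $\mathcal E>0$.

Integration by parts gives, for $f\in H^r(Y)$,
$$\Big|\int\chi f\cdot(u^+-\bar u)\Big|\le\mathcal E\,[\chi f]_r. \tag{15}$$
If $f-f_1$ is a polynomial of degree at most $D+r$, then
$$[f]_j\lesssim D^{2r}\big([f]_0+[f_1]_r\big)\qquad(j\le r). \tag{16}$$
To see this, subtract from $f_1$ its Taylor polynomial of degree $r-1$ and apply Markov's inequality to $f-f_1$.

*(b) Choice of a face.* Apply (15) with $f$ a constant normal to a constraint of $\operatorname{conv}(U)$. Since $u^+$ is admissible and any violation by $\bar u$ varies by a factor of at most two, we get
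$$\operatorname{dist}(\bar u,\operatorname{conv}(U))\lesssim\beta.$$
By (14), some face is within $O(\beta)$ of $\bar u$ throughout $Y$.

Take thresholds $M_i=D^{b_i}$, with constants $b_m<b_{m-1}<\dots<b_0$ chosen successively large. Let $i$ be the least index for which some face $F$ of dimension at most $i$ satisfies
$$\sup_Y\operatorname{dist}(\bar u,F)\le M_i\beta.$$
Then $\dim F=i$. Let $u_F(t)$ be the point of $F$ nearest to $\bar u(t)$. If $i>0$, minimality and (14) show that the least distance $a_F$ from $u_F(t)$ to the relative boundary of $F$ satisfies
$$a_F\gtrsim M_{i-1}\beta. \tag{17}$$

Write $F=\partial\sigma(\varphi_F)$, with one fixed $\varphi_F$ for each face. Let $P$ now denote the orthogonal projection onto the direction space of $F$. Define
$$\psi=P(\varphi^+-\varphi_F),\qquad\rho(t,\varphi)=\sigma(\varphi)-\sigma(\varphi_F)-u_F(t)\cdot(\varphi-\varphi_F).$$
Then $\rho\ge0$, and
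$$\rho(t,\varphi)=\max_j\big\{(\varphi-\varphi_F)\cdot(u_j-u_F(t))-\delta_j\big\}, \tag{18}$$
where $\delta_j=0$ for $j\in\mathcal A(\varphi_F)$ and $\delta_j\gtrsim1$ otherwise. If $i>0$, the modes in $\mathcal A(\varphi_F)$ give $\rho(t,\varphi^+)\ge a_F|\psi|$.

*(c) A retraction.* For $s\in[0,1]$ let
$$\Pi_s\varphi=\varphi_F+(1-s)(I-P)(\varphi-\varphi_F).$$
Suppose that $|\psi|\le\Delta$ and $|\varphi-\varphi^+|\le\Delta$. Take $s=\min(1,K_1\Delta)$, with $K_1$ a large constant. Then
$$|\Pi_s\varphi-\varphi^+|\lesssim\Delta,\qquad\rho(t,\Pi_s\varphi)\le\big(\rho(t,\varphi^+)-\Delta\big)_+. \tag{19}$$
The first bound follows from the boundedness of $\varphi^+$. For the second, evaluate (18) at $\Pi_s\varphi$. The terms with $\delta_j=0$ vanish. Since $|\Pi_0\varphi-\varphi^+|\le2\Delta$, every other term is at most
$$(1-s)\big(\rho(t,\varphi^+)+O(\Delta)\big)-s\delta_j.$$
This is negative if $s=1$, and at most $\rho(t,\varphi^+)-\Delta$ otherwise.

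*(d) The modes of $F$ are nearly tied.* Put
$$\theta=\Big(\frac{\varepsilon}{M_iD^{4r+2}}\Big)^r.$$
We claim that
$$\sup_Y|\psi|\le\theta\alpha. \tag{20}$$
If $i=0$, then $\psi=0$. Otherwise suppose that $\Delta:=\sup_Y|\psi|>\theta\alpha$, and set $f=\varphi^+-\Pi_s\varphi^+$. Since $u^+\in\partial\sigma(\varphi^+)$ and $a_F\lesssim1$, (19) gives
$$f\cdot(u^+-u_F)\ge\rho(t,\varphi^+)-\rho(t,\Pi_s\varphi^+)\ge\min\{\rho(t,\varphi^+),\Delta\}\gtrsim a_F|\psi|. \tag{21}$$

Both $f$ and $\psi$ are affine images of $\varphi^0+\zeta$, with bounded linear parts, and both are $O(\Delta)$. Put $\Lambda=D^{2r}/\theta$. By (16),
$$[f]_j+[\psi]_j\lesssim\Lambda h^{1/2-r}\Delta\qquad(j\le r).$$
Together with (15), this yields
$$\int\chi f\cdot(u^+-u_F)\lesssim h\beta\Delta(\Lambda+M_i).$$
The bound on $[\psi]_1$ shows that $|\psi|\ge\Delta/2$ on a subinterval of length $\gtrsim h\Lambda^{-2}$. By (13),
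$$\int\chi|\psi|\gtrsim h\Delta\Lambda^{-2r-4}.$$
Integrating (21) against $\chi$ therefore gives $a_F\lesssim M_i\Lambda^{2r+5}\beta$. This contradicts (17) when $b_{i-1}$ is sufficiently large in terms of $b_i$ and $\varepsilon$. Thus (20) holds.

*(e) The local approximation.* Let $\zeta_1^{(r)}$ be the average of $\zeta^{(r)}$ on each of the $2L$ parts of $Y$. Let the lower derivatives of $\zeta_1$ agree with those of $\zeta$ at the right endpoint. The derivative of order $r-1$ of $\zeta_1-\zeta$ vanishes at every subdivision point. Choose $b$ so that $L\ge\theta^{-2}$ for every possible $i$. Then
$$\sup_Y|\zeta_1-\zeta|\le\theta\alpha,\qquad[\zeta_1-\zeta]_j\le\theta\mathcal E\quad(j<r).$$
With $\Delta=\theta\alpha$ in (c), define
$$\varphi_Y=\Pi_s(\varphi^0+\zeta_1),\qquad d_Y=\varphi_Y-\varphi^+,\qquad\zeta_Y=\varphi_Y-\varphi^0.$$
The function $\varphi_Y$ is $C^{r-1}$, and is a polynomial of degree at most $D+r$ on each part. We show that
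$$[d_Y]_j\lesssim\varepsilon\mathcal E\qquad(j<r), \tag{22}$$
$$\int\chi|\zeta_Y^{(r)}|^2\le\int\chi|\zeta^{(r)}|^2+O(\varepsilon\mathcal E^2), \tag{23}$$
$$\int\chi\big(\sigma(\varphi_Y)-\sigma(\varphi^+)-\bar u\cdot d_Y\big)\lesssim\varepsilon\mathcal E^2. \tag{24}$$

Put $\pi=P(\varphi_F-\varphi^0)$, which is a polynomial, and $e=s(I-P)(\varphi^0+\zeta_1-\varphi_F)$. Then
$$d_Y=(I-P)(\zeta_1-\zeta)-\psi-e,\qquad\zeta_Y=(I-P)\zeta_1+\pi-e,\qquad P\zeta=\pi+\psi.$$
Since $s\lesssim\theta\alpha\lesssim\theta$, (16) gives $[e]_j\lesssim D^{2r}\theta\mathcal E$ for $j\le r$. By (16) and (20),
$$[\psi]_0\le\theta\mathcal E,\qquad[\psi]_r+[\pi]_r\lesssim D^{2r}\mathcal E.$$
Interpolation gives $[\psi]_j\lesssim D^{2r}\theta^{1/r}\mathcal E$ for $j<r$. This proves (22).

For (23), note that $\chi$ varies by $O(1/L)$ on each part. Jensen's inequality gives
$$\int\chi|(I-P)\zeta_1^{(r)}|^2\le\int\chi|(I-P)\zeta^{(r)}|^2+O(\mathcal E^2/L).$$
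One integration by parts and Markov's inequality give
$$\Big|\int\chi\,\pi^{(r)}\cdot\psi^{(r)}\Big|\lesssim D^2[\pi]_r[\psi]_{r-1}\lesssim\varepsilon\mathcal E^2.$$
Hence $\int\chi|\pi^{(r)}|^2\le\int\chi|P\zeta^{(r)}|^2+O(\varepsilon\mathcal E^2)$. Adding the two orthogonal components and using the bound on $[e]_r$ proves (23).

The expression in parentheses in (24) equals
$$\rho(t,\varphi_Y)-\rho(t,\varphi^+)+(u_F-\bar u)\cdot d_Y.$$
By (19) it is at most $O(M_i\beta\theta\alpha)$. Since $h\alpha\beta=\mathcal E^2$, (24) follows.

*(f) Gluing.* For now put $\varphi_Y=\varphi^+$ on the non-regular patches, and set $\tilde\varphi=\sum_Y\chi_Y\varphi_Y$. We compare (12) at $\tilde\varphi$ and at $\varphi^+$. The patches overlap at most twice, so the sum of their values of $\mathcal E^2$ is at most $2\|v-v^+\|^2$.

By (22), the function $(\tilde\varphi-\varphi^0)^{(r)}$ is within $O(\varepsilon\|v-v^+\|)$ in $L^2$ of $\sum_Y\chi_Y\zeta_Y^{(r)}$. Convexity and (23) show that the quadratic term increases by at most $O(\varepsilon\|v-v^+\|^2)$.

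Integration by parts shows that the linear term changes by $-\sum_Y\int\chi_Y\bar u\cdot d_Y$. By convexity of $\sigma$ and (24), the last two terms of (12) together also increase by at most $O(\varepsilon\|v-v^+\|^2)$.

Finally, consider a non-regular patch. Its length is at most $2\tau$. Let $t_Y$ be its right endpoint. Replace $\varphi_Y$ by $\varphi^++d_Y$, where
$$(-1)^rd_Y^{(r)}=v^+-v^+(t_Y)$$
and the lower derivatives of $d_Y$ vanish at $t_Y$. Now $(-1)^r\varphi_Y^{(r)}=g-v^+(t_Y)$, so $\varphi_Y$ is piecewise polynomial. Since $v^+$ is Lipschitz, these replacements change $\tilde\varphi^{(r)}$ uniformly by $O(\tau)$, and hence change (12) by $O(\tau)$.

The resulting $\tilde\varphi$ satisfies the terminal conditions, and $g-(-1)^r\tilde\varphi^{(r)}$ belongs to $\Sigma$. $\square$

*Proof of Theorem 4.2.* We treat the operations in turn.

*Error reduction.* Apply Lemma 4.3 with $\sqrt{2\varepsilon}=\lambda/4$. Strong convexity of $\Phi$ gives
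$$\|v_{\rm next}-v^+\|\le\tfrac\lambda4\|v-v^+\|+O(2^{-K/2}).$$
Together with (4) and the accuracy of Step 1, this yields
$$\|v_{\rm next}-v^\star\|\le\big(1-\tfrac\lambda2\big)\|v-v^\star\|+O(2^{-K/2}). \tag{25}$$

*Cost of an iteration.* Suppose that $v$ has $N$ pieces. Step 1 uses $O(K)$ terms of the series for $e^{At}$, and raises the degree by $O(K)$. Step 2 produces $O(ND)$ marks. In Step 3 each mark causes $O(D)$ bisections per dyadic level. Hence $\dim\Sigma$ is polynomial in $N$, $D$ and $\log(1/\tau)$.

For $w\in\Sigma$, the integrand in (5) is a maximum of $q$ piecewise polynomials. Root isolation therefore evaluates $\Phi(w)$ to any prescribed number of bits in polynomial time. By Lemma 4.3 and strong convexity, the minimizer over $\Sigma$ has bounded norm. Its coefficients in the piecewise Legendre basis thus lie in a ball whose radius has polynomial bit length. Step 4 takes polynomial time by Section 2.2.

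*Coarsening.* Let $\Sigma_0$ be the set of splines of degree at most $D_0=O(K)$ with at most $N_0=O(K^a)$ pieces, each of length at least $2^{-K}$. With sufficiently large constants, Theorem 3.1 gives
$$\operatorname{dist}(v^\star,\Sigma_0)\lesssim2^{-K}.$$
Given a bounded iterate $v$ of degree $D=O(K)$, first divide each piece into $O(D^2)$ equal dyadic parts. Truncate the Taylor series on each part at degree $D_0$. By Markov's inequality the parts can be chosen so that the $L^2$ error is $O(D2^{-D_0})=O(2^{-K})$.

A best approximation from $\Sigma_0$ to the resulting spline never needs to cut one of its pieces. It can therefore be found by dynamic programming on the dyadic tree of that spline. For each node and each budget up to $N_0$, either use the orthogonal polynomial projection on the node, or divide the budget between its children. Finally, round the coefficients in local coordinates to $O(K)$ bits. This takes polynomial time and gives $v^c\in\Sigma_0$ with
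$$\|v^c-v^\star\|\le2\|v-v^\star\|+O(2^{-K}). \tag{26}$$

*The full run.* Fix $j_*$ with $(1-\lambda/2)^{j_*}\le1/4$. A cycle consists of $j_*$ iterations and one coarsening. By (25) and (26), a cycle halves the error up to $O(2^{-K/2})$. For $K$ above a fixed threshold, the same estimates show inductively that the iterates remain bounded, as Lemma 4.3 requires.

Each cycle starts from a rounded member of $\Sigma_0$ and composes a constant number of polynomial-time operations. After $O(K)$ cycles,
$$\|v-v^\star\|\lesssim2^{-K/2}.$$

*Extraction of a control.* Extend $v$, $v^\star$ and $u^\star$ by zero to negative times. Take $K$ divisible by $2r+2$, put $h=2^{-K/(2r+2)}$, and let $\nabla_h$ be the backward difference with step $h$. Define
$$u_h=h^{-r}\nabla_h^rv,\qquad u_h^\star=h^{-r}\nabla_h^rv^\star.$$
Then $\|u_h-u_h^\star\|\lesssim h$. The function $u_h^\star$ is the convolution of $u^\star$ with a probability density on $[0,rh]$. It therefore lies in $\operatorname{conv}(U)$ for $t\ge rh$, and
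$$\sup|V(u_h^\star-u^\star)|\lesssim h,\qquad\int_{rh}^1\ell(u_h^\star)\le\int_0^1\ell(u^\star)+O(h),$$
the second inequality being Jensen's.

Project $u_h(t)$ onto $\operatorname{conv}(U)$. The result is within $O(h)$ of $u_h^\star$ in $L^1$. The function $\ell$ is Lipschitz, and the state depends in a Lipschitz way on $Vu$. Hence the projected control costs at most $J^\star+O(h)$.

Take as weights its barycentric coordinates in a fixed triangulation of the faces that introduces no new vertices. These weights realize the cost $\ell$, and they are a fixed rational piecewise-affine function of $u_h(t)$. Enclose their algebraic breakpoints in rational intervals of total length at most $h$, and use a fixed mode there. This adds $O(h)$ to the cost. Choosing $K=(2r+2)(k+k_0)$, with a sufficiently large constant $k_0$, completes the proof. $\square$

*A note on implementation.* As in [1], pulse-width modulation converts $\mu$ into an ordinary control. A period $h$ changes the primitives of the weights, and hence the cost, by $O(h)$. The pulse lengths in any given period are integrals of the $\mu_j$, so the mode in use at a given rational time can be computed in polynomial time. The exponents in our analysis are large, and we claim no practical efficiency for the procedure as stated.

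## 5. Examples

### 5.1 Two-Mode Systems

Theorems 3.1 and 4.2 apply to each fixed rational two-mode system (1)–(2) whose output depends on the control. Examples are Fuller's problem $\ddot y=\pm1$ with cost $\int y^2dt$, its analogues of every order, and a linearized version of the double-tank system of [1] with rational coefficients, for which $r=2$. The square-root dynamics of the original tank model are not covered.

These examples also show why the computation should be carried out with relaxed controls. For $y^{(r)}=\pm1$ with zero initial state, $J^\star=0$. An ordinary control with $N$ switchings is constant on an interval of length at least $1/(N+1)$. There $y$ is a polynomial with leading coefficient $\pm1/r!$, so
$$J\gtrsim(N+1)^{-2r-1}.$$
An explicit list of switching times for a $2^{-k}$-optimal ordinary control thus has length exponential in $k$.

### 5.2 Three Modes and Chaotic Chattering

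The model problem of [7] minimizes $\int|y|^2dt$ subject to $\ddot y=u$, where $u$ lies in an equilateral triangle. Representing the triangle in the plane $\{y\in\mathbb R^3:\sum_iy_i=0\}$ makes the data rational. Assumption 1.1 holds with $r=m=2$. Its finite-horizon, free-endpoint version is therefore solvable to $k$ bits in polynomial time.

### 5.3 Mobile Relay Networks

The third problem in [1] has $\dot x=u$, a bound on each agent's speed, a quadratic transmission cost, and a fuel cost proportional to $\sum_i|u_i|$. Give each agent three modes: full speed forward, rest, and full speed backward. Then $\ell$ is exactly the fuel cost. The transmission cost is strictly convex in the positions, so $r=1$. After rescaling time, Theorem 4.2 applies for any fixed number of agents and fixed rational parameters.

## 6. Conclusions

For a fixed linear-quadratic switching system with a uniform relative degree, singular arcs and chattering do not prevent the computation of $k$ bits of the optimal cost in time polynomial in $k$. The optimal state has a short piecewise-polynomial description, and Hamiltonian minimization on adaptively chosen meshes finds one. It remains open whether Assumption 1.1 can be removed, and whether a local version holds for analytic nonlinear systems.
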